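# Round Lower Bounds for Distributed Ruling Sets of Bounded Diversity Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $\beta$-ruling set of a graph is an independent set that every node can reach in at most $\beta$ steps. A graph has diversity at most $D$ if its edges can be covered by cliques so that no node lies in more than $D$ of them. Given such a cover, Kuhn, Maus and Weidner compute a $(D+4)$-ruling set in $O(D+\log^* n)$ rounds. We show that this runtime is optimal for $2\le D\le\sqrt{\log n}$: for every $\beta=O(\sqrt{\log n})$, deterministic LOCAL algorithms need $\Omega(\min\{D,\sqrt{\log n}\})$ rounds. A new algorithm shows that the cutoff $\sqrt{\log n}$ is the right one for $D\le 2^{\sqrt{\log n}}$.

For their sparsification step we determine the exact number of rounds. If nodes know the members of their cliques, a set whose induced degree and domination are bounded in terms of $D$ can be computed in $D-1$ rounds, but not in $D-2$.

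Previous round elimination bounds for ruling sets lose an additive $\beta$, and we remove this loss. For general graphs this gives a deterministic lower bound of $\Omega(\log n/(\beta\log\log n))$ in the previously uncovered range $\sqrt{\log n}\le\beta=o(\log n/\log\log n)$.

## 1 Introduction, Motivation & Related Work

This paper studies how many rounds are needed to compute ruling sets of bounded diversity graphs, in particular when the domination parameter is larger than the runtime.

**The Model.** The network is an $n$-node graph of maximum degree at most $\Delta$, with unique $O(\log n)$-bit IDs. Neighbors exchange messages in synchronous rounds. Messages are unbounded in the LOCAL model and have $O(\log n)$ bits in the CONGEST model. Nodes know $n$, $\Delta$ and the problem parameters. A randomized algorithm has a fixed runtime and may fail with probability at most $1/n$. Our lower bounds are for the LOCAL model. Logarithms are to base two.

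**Ruling Sets, Kernels and Diversity.** Following [KMW18], a *$(d,\beta)$-vertex-kernel*, or *kernel* for short, is a node set $A$ such that $G[A]$ has maximum degree at most $d$ and every node is within distance $\beta$ of $A$. A *$\beta$-ruling set* is a $(0,\beta)$-kernel. We call $\beta$ the *domination*.

A kernel is *certified* if, in addition, each node outputs a *height* in $\{0,\dots,\beta\}$, exactly the nodes of $A$ have height $0$, and every other node names a neighbor of smaller height, its *parent*. Certificates are only required where we say so.

A *clique edge cover* is a set of cliques that covers all nodes and edges. Its *diversity* is the largest number of its cliques that share a node [BEM17, KMW18]. A *graph of diversity $D$* always comes with a cover of diversity at most $D$, and each node initially knows the IDs of the members of each of its cliques. The main examples are line graphs of hypergraphs of rank $D$, with one clique per vertex of the hypergraph.

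**The Relevance of Large Domination.** The proposal technique of Kuhn, Maus and Weidner [KMW18] lets every clique nominate one node in each of $D$ phases. It yields a $(D(D-1),D)$-kernel in $O(D)$ rounds, and from it a $(D+4)$-ruling set in $O(D+\log^* n)$ rounds. Neither bound depends on $\Delta$. Ruling set algorithms can usually trade domination for time, so one might hope to need only $O(\log D)$ phases by accepting domination $D^2$ or $2^D$. Excluding this requires a lower bound for algorithms that stop before a node can see the node that dominates it.

**Previous Work on Distributed Ruling Sets.** Awerbuch et al. [AGLP89] compute $O(\log n)$-ruling sets in $O(\log n)$ rounds. Ghaffari and Grunau [GG24] reach domination $O(\log\log n)$ in $\tilde O(\log n)$ rounds. Both algorithms are deterministic. For $\beta>2$, a $\beta$-ruling set can be computed deterministically in $O(\beta\Delta^{2/\beta}+\log^* n)$ rounds [SEW13], even in CONGEST [KMW18, Corollary 1.2]. Given a proper coloring with at most $\binom{t+\beta}{\beta}$ colors, Balliu, Brandt and Olivetti [BBO20] compute a certified $\beta$-ruling set in $t$ rounds. See [BLMU26] for a recent overview that includes randomized algorithms.

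The closest lower bound is due to Balliu, Brandt, Kuhn and Olivetti [BBKO22, Theorem 1.5], who improve on [BBO20]. On trees, deterministic algorithms need
$$\Omega(\min\{t,\log_\Delta n\}-\beta)$$
rounds, where $t$ is the largest integer with $\binom{t+\beta}{\beta}<\Delta$. They analyze the certified problem by round elimination [BFH+16, Bra19] and subtract the $\beta$ rounds needed to compute a certificate. The bound is therefore empty once $\beta\ge\log\Delta$ or $\beta\ge\sqrt{\log n}$. The diversity of a tree is its maximum degree, so the bound says nothing about diversity $D$ and domination $\log D$ or more. For hypergraphs, [BBKO23] proves lower bounds for maximal matchings, which is the case $\beta=1$. For the $(D+4)$-ruling sets of [KMW18], we know of no published lower bound that grows with $D$.

**Contributions.** Our main result says that an algorithm with fewer than $D-1$ rounds gains almost nothing from bounded diversity. Up to a factor $O(D^2)$, it cannot reduce the degree by more than the binomial factor above.

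**Theorem 1.1.** *Let $D\ge2$, $\beta\ge1$, $d\ge0$ and $\Delta$ be integers with*
$$\lfloor \Delta/D^2\rfloor>(d+1)\binom{D-1+\beta}{\beta}.$$
*Consider $n$-node graphs of diversity $D$ and maximum degree at most $\Delta$, even with a given $(\Delta+1)$-coloring. In at most $D-2$ rounds,*

1. *no deterministic algorithm computes a $(d,\beta)$-kernel if $n\ge\Delta^{4(D+\beta)}$;*
2. *no deterministic algorithm computes a certified $(d,\beta)$-kernel if $n\ge\Delta^{4(D+1)}$;*
3. *no randomized algorithm computes a $(d,\beta)$-kernel if $\log n\ge\Delta^{4(D+\beta)}$.*

The proof has two steps. First, on graphs that are tree-like up to a sufficient distance, a certificate costs no rounds at all: each node outputs the largest distance to the kernel that is consistent with its view. Second, we run the proposal technique backwards. A kernel node is one of few selected nodes in all $D$ of its cliques, and eliminating a round loses this property in only one clique.

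Heights, pointers and the binomial count come from [BBO20, BBKO22]. Performing round elimination on the subgraphs of one fixed graph is an idea of [BKK+23, BBBO24]. To our knowledge, the free certificates and the invariant that counts cliques are new.

As a consequence, the proposal technique is optimal in both its number of phases and its degree.

**Theorem 1.2.** *Fix $D\ge2$. On graphs of diversity $D$, a certified $(D(D-1),D)$-kernel can be computed deterministically in $D-1$ rounds with one-bit messages. For all constants $d$ and $\beta$, computing a $(d,\beta)$-kernel needs at least $D-1$ rounds, even with randomization. If $d<D(D-1)$, it needs $\Omega(\log^* n)$ rounds deterministically.*

In the remaining results, $D$ and $\beta$ may grow with $n$.

**Theorem 1.3.** *There is a constant $c>0$ with the following property. Suppose a deterministic $T$-round algorithm computes a $\beta$-ruling set of all $n$-node graphs of diversity $D\ge2$, and let $t=T+2$. Then*
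$$T\ge D-1\qquad\text{or}\qquad (t+\beta)\,t\log(2+\beta/t)\ge c\log n .$$
*In particular,*

1. *$T=\Omega(\min\{D,\sqrt{\log n}\})$ if $\beta=O(\sqrt{\log n})$;*
2. *$T=\Omega\big(\min\{D,\frac{\log n}{\beta\log\log n}\}\big)$ if $\sqrt{\log n}\le\beta=o\big(\frac{\log n}{\log\log n}\big)$.*

*For randomized algorithms the same holds with $n$ replaced by $\log n$ in all bounds and ranges.*

An algorithm for general graphs works for every $D$, so it must satisfy the second alternative. For example, deterministic $O(\log^* n)$-round algorithms for general graphs need domination $\Omega(\log n/(\log^* n\cdot\log\log n))$.

The cutoff $\sqrt{\log n}$ cannot be raised, because beyond it the algorithm of [KMW18] can be improved.

**Theorem 1.4.** *Let $2\le D\le2^{\sqrt{\log n}}$ and $m=\min\{D,\sqrt{\log n}\}$. For every sufficiently large constant $a$, the deterministic complexity of $\lceil am\rceil$-ruling sets on graphs of diversity $D$ is $\Theta(m+\log^* n)$, in both LOCAL and CONGEST.*

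We also obtain two tight trade-offs for larger domination. The first covers the range $\beta\ge\log\Delta$, in which the bound of [BBKO22] for uncertified ruling sets is empty.

**Corollary 1.5.** *Let $\Delta\ge2$, $\beta\ge\log\Delta$ and $n\ge\Delta^{8\beta}$. On general graphs with a given $(\Delta+1)$-coloring, the deterministic LOCAL complexity of $\beta$-ruling sets is $\Theta\big(\frac{\log\Delta}{\log(1+\beta/\log\Delta)}\big)$, up to an additive constant.*

**Corollary 1.6.** *Let $\log n\le\beta\le n$ and $2\le D\le\beta$. On graphs of diversity $D$, the deterministic LOCAL complexity of certified $\beta$-ruling sets is $\Theta(\min\{D,\sqrt{\log n/\log\beta}\})$, up to an additive $O(\log^* n)$.*

We leave open whether Corollary 1.6 holds without certificates, and whether the randomized cutoff $\sqrt{\log\log n}$ is tight.

**Outline.** Section 2 treats kernels and contains the main argument. Section 3 derives the bounds for ruling sets as a function of $n$. Section 4 proves the two trade-offs.

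## 2 Vertex-Kernels of Bounded Diversity Graphs

We describe the hard graphs in Section 2.1, add certificates in Section 2.2 and eliminate rounds in Section 2.3. Section 2.4 compares the result with the proposal technique.

### 2.1 The Hard Graphs

**Lemma 2.1.** *For all integers $D,q\ge2$ and $L\ge1$ there is a bipartite graph $I$ of girth at least $4L+2$, with sides $V$ and $Q$, such that all degrees in $V$ are $D$, all degrees in $Q$ are $Dq$, and $|V|=q|Q|\le(Dq)^{4L+3}$.*

*Proof.* Let $s=Dq\ge4$ and $g=4L+2$. By Erdős and Sachs [ES63], there is an $s$-regular graph of girth at least $g$ on at most $4\sum_{i=1}^{g-2}(s-1)^i\le s^g$ vertices. Take its bipartite double cover, and split each vertex of one side into $q$ vertices of degree $D$. Neither operation decreases the girth. ∎

We call the elements of $V$ *nodes* and identify each $C\in Q$ with the set of its neighbors in $I$. Let $G$ be the graph on $V$ in which every $C\in Q$ is made a clique. From now on, a *clique* of $G$ means an element of $Q$. The graph $G$ has diversity $D$ and maximum degree below $D^2q$. Distances in $G$ are half of those in $I$, and every ball of radius $2L$ in $I$ induces a tree. We write $B_t(x)$ for the set of nodes within distance $t$ of $x$ in $G$.

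An *input* is a set $X\subseteq V$. It stands for the graph $G[X]$, covered by the nonempty sets $C\cap X$. Two inputs *agree on* a set if they have the same intersection with it. An output of a node $x\in X$ has *radius $t$* if it depends only on $x$ and $X\cap B_t(x)$.

### 2.2 From Kernels to Certified Kernels

**Lemma 2.2.** *Let $R\ge1$ and $L\ge R+\beta$. Suppose that for every input $X$ we are given a $(d,\beta)$-kernel $A(X)$ of $G[X]$, and that membership in $A(X)$ has radius $R$. Then these kernels can be certified by heights and parents of radius $R$.*

**Algorithm:** Node $x\in X$ outputs the height
$$h_X(x)=\max\{\operatorname{dist}_{G[Y]}(x,A(Y)) : Y\text{ agrees with }X\text{ on }B_R(x)\}.$$
Its parent is specified in the proof.

*Proof.* The height has radius $R$, is at most $\beta$, and is $0$ exactly if $x\in A(X)$. Assume that $j=h_X(x)>0$.

*Branches.* Root the ball of radius $2L$ around $x$ in $I$ at $x$. For a neighbor $y$ of $x$ in $G$, let $S_y$ be the set of nodes in the subtree of $y$, including $y$. These sets are pairwise disjoint, and
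$$S_y\cap B_R(x)\subseteq B_R(y).\tag{1}$$
Let $z\in S_y\cap B_\beta(x)$. All paths of length at most $2R$ from $z$ in $I$ stay in the tree. If such a path ends at a node $u\notin S_y$, it passes through the clique that contains $x$ and $y$, so $u$ is within distance $2R-1$ of this clique in $I$. Hence
$$B_R(z)\subseteq S_y\cup\big(B_R(x)\cap B_R(y)\big).\tag{2}$$
Say that an input $Y$ *serves* $y$ if $G[Y\cap S_y]$ contains a path of length at most $j-1$ from $y$ to $A(Y)$. Whether $Y$ serves $y$ depends only on the intersection of $Y$ with the right side of (2).

*Choosing the parent.* We claim that some neighbor $y\in X$ of $x$ is served by every input that agrees with $X$ on $B_R(x)$. Otherwise, choose for each neighbor $y\in X$ such an input $Y_y$ that does not serve $y$. As the sets $S_y$ are disjoint, there is an input $Y$ that agrees with $X$ on $B_R(x)$ and with each $Y_y$ on $S_y$. It serves no neighbor of $x$ in $X$.

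On the other hand, a shortest path from $x$ to $A(Y)$ in $G[Y]$ has length between $1$ and $j$. Consecutive edges of this path lie in different cliques, so it descends in the tree. Its second node $y$ is in $X$ because $R\ge1$, and the path stays in $S_y$ from there on. Thus $Y$ serves $y$, a contradiction.

The parent of $x$ is the first node $y$ with the claimed property, in a fixed order of $V$. This choice has radius $R$.

*The parent has smaller height.* Let $Z$ agree with $X$ on $B_R(y)$, and put $Y=(Z\cap S_y)\cup(X\setminus S_y)$. By (1), $Y$ agrees with $X$ on $B_R(x)$, so $Y$ serves $y$. The inputs $Y$ and $Z$ agree on $S_y\cup B_R(y)$, so $Z$ serves $y$ as well. Since $Z$ was arbitrary, $h_X(y)\le j-1$. ∎

### 2.3 From Radius $t$ to Radius $t-1$

The following relaxation of a certified kernel keeps its form when a round is eliminated.

**Definition 2.3 (Scheme).** A *scheme* with radius $t$, *width* $w$ and *capacities* $k_0,\dots,k_\beta$ assigns an output of radius $t$ to each node $x$ of each input $X$. The output consists of a height in $\{0,\dots,\beta\}$ and one of two actions: $x$ either *points to* one of its $D$ cliques, or it *claims* at least $w$ of them.

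A node is *lowest* in a clique $C$ if it has minimum height in $C\cap X$. For every input $X$ and every clique $C$ that meets $X$, we require:

- **(P)** No lowest node of $C$ points to $C$.
- **(K)** If the lowest nodes of $C$ have height $j$, at most $k_j$ of them claim $C$.

**Observation 2.4.** *Certified $(d,\beta)$-kernels of radius $R$ give a scheme with radius $R$, width $D$ and capacities $d+1,0,\dots,0$.*

Indeed, let kernel nodes claim all their cliques, and let every other node point to the clique that it shares with its parent. A clique contains at most $d+1$ kernel nodes.

**Lemma 2.5.** *Let $1\le t<L$ and $w\ge2$. If there is a scheme with radius $t$, width $w$ and capacities $k_j$, then there is a scheme with radius $t-1$, width $w-1$ and capacities $k'_j=k_0+\dots+k_j$.*

We need some notation. Outputs of the given scheme are called *old*. For a clique $C$ let $U_C=\bigcup_{y\in C}B_{t-1}(y)$. Then $C\subseteq U_C$, and $B_{t-1}(x)\subseteq U_C\subseteq B_t(x)$ for $x\in C$. A *$C$-variant* of $X$ is an input that agrees with $X$ on $U_C$. An *$x$-variant* of $X$ is an input that agrees with $X$ on $B_{t-1}(x)$.

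For $y\in C\cap X$, let $H_X(y,C)$ be the largest old height of $y$ in any $C$-variant of $X$, and let
$$m_X(C)=\min_{y\in C\cap X}H_X(y,C).$$
Both values depend only on $X\cap U_C$. Informally, the clique $C$ can be sure that it contains a node of old height at most $m_X(C)$.

**Algorithm:** Node $x\in X$ computes its new output as follows.

1. Call a pair $(Y,C)$ *tight* if $Y$ is an $x$-variant of $X$, $x\in C$, and $H_Y(x,C)=m_Y(C)$. The new height $j$ of $x$ is the minimum of $m_Y(C)$ over all tight pairs, or $\beta$ if there is no tight pair.
2. If some clique $C\ni x$ has $m_Y(C)<j$ for all $x$-variants $Y$ of $X$, then $x$ points to the first such clique in a fixed order.
3. Otherwise, $x$ claims each clique $C\ni x$ with the following property: every $x$-variant $Y$ of $X$ with $m_Y(C)\ge j$ has a $C$-variant in which the old output of $x$ has height at most $j$ and claims $C$.

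*Proof.* The new output depends only on the set of $x$-variants of $X$, so it has radius $t-1$. Since $2t+1\le2L$, balls of radius $2t+1$ in $I$ are trees. This gives two facts.

- **(F1)** For a node $x$, the sets $U_C\setminus B_{t-1}(x)$ with $C\ni x$ are pairwise disjoint.
- **(F2)** For a clique $C$, the sets $B_t(y)\setminus U_C$ with $y\in C$ are pairwise disjoint.

*What a clique knows.* Let $C$ meet $X$ and let $i\le m_X(C)$. Suppose that for some nodes of $C\cap X$ we are given one $C$-variant each, in which that node has old height $i$. For every other $y\in C\cap X$, choose a $C$-variant in which $y$ has old height $H_X(y,C)\ge i$. By (F2), a single $C$-variant produces all of these old outputs simultaneously, and in it the given nodes are lowest. Applying (P) and (K) to this variant yields:

- **(a)** If a node has old height at most $m_X(C)$ in a $C$-variant of $X$, then it does not point to $C$ in that variant.
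- **(b)** For each $i\le m_X(C)$, at most $k_i$ nodes of $C\cap X$ have a $C$-variant of $X$ in which their old output has height $i$ and claims $C$.

For a node that attains the minimum in $m_X(C)$, the pair $(X,C)$ is tight. Hence:

- **(c)** Some node of $C\cap X$ has new height at most $m_X(C)$.

*The new outputs satisfy (P).* If $x$ has new height $j$ and points to $C$, then $m_X(C)<j$, because $X$ is an $x$-variant of itself. By (c), $x$ is not lowest in $C$.

*The new outputs satisfy (K).* Let $j$ be the minimum new height in $C\cap X$. By (c), $m_X(C)\ge j$. If a node $x$ of new height $j$ claims $C$, we can thus take $Y=X$ in step 3. So $x$ is counted in (b) for some $i\le j$, and there are at most $k_0+\dots+k_j$ such nodes.

*The width is $w-1$.* Let $x$ have new height $j$ and reach step 3. For each clique $C\ni x$ we choose an $x$-variant $Y_C$ of $X$ with $m_{Y_C}(C)\ge j$, as follows.

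- If tight pairs exist, take one that attains $j$ and call it $(Y_{C_0},C_0)$.
- For every other clique $C$ that $x$ does not claim in step 3, let $Y_C$ be a variant that violates the condition of step 3.
- For the remaining cliques, take any $x$-variant with $m_{Y_C}(C)\ge j$. One exists because step 2 did not apply.

By (F1), there is an input $Y$ that agrees with $Y_C$ on $U_C$ for all $C\ni x$. Thus $Y$ is a $C$-variant of $Y_C$, and $m_Y(C)\ge j$, for all these cliques.

The old height of $x$ in $Y$ is at most $j$. If $C_0$ is defined, this follows from $H_{Y_{C_0}}(x,C_0)=j$, and otherwise $j=\beta$. By (a), the old output of $x$ in $Y$ points to no clique. It therefore claims at least $w$ cliques.

Let $C\ne C_0$ be one of them. Then $Y$ shows that $Y_C$ does not violate the condition of step 3. By the choice of $Y_C$, the new output of $x$ claims $C$. So $x$ claims at least $w-1$ cliques. ∎

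**Lemma 2.6.** *Every scheme with radius $0$ and width $1$ satisfies $k_0+\dots+k_\beta\ge q$.*

*Proof.* Each node has the same output in all inputs that contain it. In the input $\{x\}$, node $x$ is lowest in all its cliques. By (P) it cannot point, so it claims a clique.

Fix $C$ and $j$, and take as input the set of nodes of height $j$ that claim $C$. All of them are lowest in $C$, so by (K) there are at most $k_j$ of them. Summing over $C$ and $j$ gives $q|Q|=|V|\le|Q|\sum_jk_j$. ∎

*Proof of Theorem 1.1.* Let $R=D-1$ and $q=\lfloor\Delta/D^2\rfloor\ge2$. Apply Lemma 2.1 with $L=R+\beta$ in cases 1 and 3, and with $L=R+1$ in case 2. Then $G$ has maximum degree at most $\Delta$. Moreover, $|V|<n$ in cases 1 and 2, and $|V|<\log n$ in case 3.

*From an algorithm to outputs of radius $R$.* Fix IDs and a $(\Delta+1)$-coloring of $G$. For each input $X$, run the supposed algorithm on $G[X]$, padded to $n$ nodes with isolated nodes. The initial knowledge of a node $x\in X$ is determined by $X\cap B_1(x)$. Hence its output after at most $D-2$ rounds has radius $R$.

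In case 3 we first fix the random bits, as in [CKP19]. There are $2^{|V|}<n$ inputs, so by a union bound some assignment of random bits to the IDs succeeds on all of them.

*Eliminating all rounds.* In case 2 the kernels are certified by assumption, and in cases 1 and 3 we certify them with Lemma 2.2. Observation 2.4 gives a scheme with radius $R$ and width $D$. After $R$ applications of Lemma 2.5 we have a scheme with radius $0$ and width $1$.

Each application replaces the capacities by their prefix sums. The final capacities are therefore the first $\beta+1$ coefficients of $(d+1)(1-z)^{-R}$. Their sum is $(d+1)\binom{R+\beta}{\beta}<q$, which contradicts Lemma 2.6. ∎

**Remark 2.7.** Each $G[X]$ is the line graph of a hypergraph of rank $D$ on the vertex set $Q$. Suppose that the vertices of this hypergraph are the processors and initially know their hyperedges. After $T$ rounds, the decision about a hyperedge $x$ again depends only on $X\cap B_{T+1}(x)$. So Theorems 1.1 and 1.3 also apply to the ruling edge sets of [KMW18, Corollary 1.6], with the rank in place of $D$ and degrees measured in the line graph.

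### 2.4 Optimality of the Proposal Technique

The next algorithm is that of [KMW18, Lemma 3.4], with a deactivation rule that needs less communication.

**Lemma 2.8.** *On graphs of diversity $D$, a certified $(D(D-1),D)$-kernel can be computed deterministically in $D-1$ rounds with one-bit messages.*

**Algorithm:** Let $c(v)$ be the number of cliques that contain $v$, and let $A_0$ be the set of all nodes. In phase $i=1,\dots,D$, each clique proposes its member of smallest ID in $A_{i-1}$ that it has not proposed before, if there is one. The set $A_i$ consists of the nodes $v\in A_{i-1}$ that have so far been proposed by at least $\min\{i,c(v)\}$ cliques. Return $A_D$.

*Proof.* *Degree.* A node of $A_D$ has been proposed by all its cliques. Thus each clique contains at most $D$ nodes of $A_D$, and the induced degree is at most $D(D-1)$.

*Domination.* A node proposed in phase $i$ gains a new proposing clique, so it belongs to $A_i$. If $v\in A_{i-1}\setminus A_i$, some clique of $v$ has not proposed $v$ up to and including phase $i$. That clique proposes another node in phase $i$. Node $v$ takes this node as its parent and outputs height $D+1-i$.

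*Runtime.* A node that knows $A_0,\dots,A_{i-1}$ inside its cliques can compute their proposals up to phase $i$. It then knows whether it is in $A_i$, and its parent if it drops out. It suffices to announce membership in $A_1,\dots,A_{D-1}$, with one bit and one round each. ∎

That the degree cannot be lowered follows from a Ramsey argument in the style of [NS95].

**Lemma 2.9.** *Fix $D\ge2$. If a deterministic $T$-round algorithm computes a $(d,\beta)$-kernel with $d<D(D-1)$ and $\beta\ge1$ on all $n$-node graphs of diversity $D$, then $\log^* n\le\log^*\beta+O(T+1)$.*

*Proof.* Let $S=\{1,2,4,\dots,2^{D-1}\}$, $W=(T+1)2^D$ and $M=2W+2\beta2^D+1$. Consider the graph on $\{1,\dots,M\}$ whose cliques are the nonempty intersections of this set with the translates of $S$. It has diversity $D$, and adjacent nodes differ by less than $2^D$. The nonzero differences of elements of $S$ are distinct, so the middle node $z$ has degree $D(D-1)$.

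Call $x$ *inner* if $W<x\le M-W$. All nodes within distance $\beta$ of $z$ are inner. Assign increasing IDs from $\{1,\dots,n\}$, and pad with isolated nodes. The decision of an inner node $x$ is then one fixed function of the set of IDs at positions $x-W,\dots,x+W$. This is a $2$-coloring of the $(2W+1)$-sets of IDs.

If some set of $M$ IDs is monochromatic, use these IDs. All inner nodes decide alike, and they must join the kernel because $z$ is dominated. Then $z$ has degree $D(D-1)$ in the kernel, a contradiction.

Hence $n$ is smaller than the Ramsey number $r_{2W+1}(M)$. The bound of Erdős and Rado [ER52] gives $\log^* r_k(M)\le\log^*M+O(k)$, and the claim follows. ∎

*Proof of Theorem 1.2.* The three statements are Lemma 2.8, Theorem 1.1 with $\Delta$ and $n$ sufficiently large, and Lemma 2.9. ∎

## 3 Ruling Sets of Bounded Diversity Graphs

To obtain bounds in terms of $n$, we choose the diversity and the degree as small as Theorem 1.1 permits. For $t\ge2$ let $\Delta_t=t^2\binom{t+\beta}{\beta}$. Every $\Delta\ge\Delta_t$ satisfies the hypothesis of Theorem 1.1 for diversity $t$ and $d=0$. From $\binom{t+\beta}{t}\le(e(1+\beta/t))^t$ we get
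$$\log\Delta_t=O\big(t\log(2+\beta/t)\big).\tag{3}$$

*Proof of Theorem 1.3.* Suppose that $T\le D-2$. Then $t\le D$, so the algorithm handles graphs of diversity $t$ in $t-2$ rounds. Theorem 1.1 forces $\log n<4(t+\beta)\log\Delta_t$, and (3) gives the stated inequality. For randomized algorithms, case 3 gives the same inequality with $\log\log n$ in place of $\log n$.

For part 1, let $\beta\le a\sqrt{\log n}$ and write $t=\delta\sqrt{\log n}$. Then $(\delta+a)\,\delta\log(2+a/\delta)\ge c$. The left side tends to $0$ with $\delta$, so $\delta$ is at least a positive constant that depends only on $a$.

For part 2, if $t\ge\beta$, then $t\ge\sqrt{\log n}\ge(\log n)/\beta$. Otherwise $2\beta t\log(2+\beta)\ge c\log n$. In both cases $t=\Omega(\log n/(\beta\log\log n))$. This bound tends to infinity, so it also holds for $T=t-2$. ∎

For the matching upper bound we let only large cliques propose. Their number then falls geometrically, which takes fewer than $D$ phases when $D$ is large.

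**Lemma 3.1.** *For $n\ge2$ and every integer $t\ge1$, a certified $(D^2n^{1/t},t)$-kernel of an $n$-node graph of diversity $D$ can be computed deterministically in $t$ rounds with one-bit messages.*

**Algorithm:** All nodes start active. A clique is *large* if it has more than $s=Dn^{1/t}$ active members. In each of $t$ phases, every large clique proposes its active member of smallest ID. An active node that lies in a large clique and is not proposed by any clique in this phase becomes inactive and tells its neighbors. Return the active nodes.

*Proof.* *Domination.* A node that becomes inactive in phase $i$ outputs height $t+1-i$. Its parent is the node proposed by one of its large cliques, which stays active in that phase.

*Degree.* Let $a_i$ be the number of large cliques after $i$ phases. Counting memberships gives $sa_0\le Dn$. A clique that is large after phase $i$ was also large before it, so all its remaining active members were proposed in phase $i$. At most $a_{i-1}$ nodes were proposed, and each lies in at most $D$ cliques. Thus $sa_i\le Da_{i-1}$, and
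$$a_t\le n(D/s)^{t+1}=n^{-1/t}<1.$$
No clique is large at the end, so the induced degree is at most $Ds$. ∎

*Proof of Theorem 1.4.* *Upper bound.* If $D\le\sqrt{\log n}$, use the $(D+4)$-ruling set algorithm of [KMW18, Theorem 1.5], which takes $O(D+\log^* n)$ CONGEST rounds.

Otherwise, apply Lemma 3.1 with $t=\lceil\sqrt{\log n}\rceil$. The kernel has degree at most $\Delta'=D^2n^{1/t}\le2^{3\sqrt{\log n}}$. On the kernel, compute a $\beta'$-ruling set with $\beta'=\lceil\log\Delta'\rceil+3$ by [KMW18, Corollary 1.2]. This takes $O(\beta'+\log^* n)$ rounds. The result is a $(t+\beta')$-ruling set of the whole graph, and $t+\beta'=O(m)$.

*Lower bound.* Part 1 of Theorem 1.3 gives $\Omega(m)$, which suffices if $m\ge\log^* n$. Otherwise the domination is $O(\log^* n)$, and Lemma 2.9 with diversity $2$ gives $\Omega(\log^* n)$. ∎

## 4 Ruling Sets with Large Domination

Both upper bounds in this section use the algorithm of [BBO20] stated in the introduction. It turns a proper coloring with at most $\binom{t+\beta}{\beta}$ colors into a certified $\beta$-ruling set in $t$ rounds.

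*Proof of Corollary 1.5.* Let $\mu=\beta/\log\Delta\ge1$.

*Lower bound.* Consider a $T$-round algorithm and let $t=T+2$. If $t\ge\log\Delta$, we are done. Otherwise $t<\beta$, so $n\ge\Delta^{4(t+\beta)}$. Theorem 1.1 with diversity $t$ then forces $\Delta<\Delta_t$.

With $u=\beta/t\ge1$, estimate (3) becomes $u=O(\mu\log(2+u))$. As $\log(2+u)\le2\sqrt u$, we get $u=O(\mu^2)$, and hence $u=O(\mu\log(1+\mu))$. This means $t=\Omega(\log\Delta/\log(1+\mu))$.

*Upper bound.* Let $t_0$ be the largest integer with $\binom{t_0+\beta}{\beta}\le\Delta$. Then $t_0+1$ rounds suffice. The binomial coefficient is strictly increasing in $t_0$ and at least $2^{\min\{t_0,\beta\}}$, so $t_0\le\log\Delta$. If $t_0\ge1$, then
$$\Delta\ge(1+\beta/t_0)^{t_0}\ge(1+\mu)^{t_0}.$$
Thus $t_0\le\log\Delta/\log(1+\mu)$. ∎

*Proof of Corollary 1.6.* *Lower bound.* Consider a $T$-round algorithm with $t=T+2\le D$. Case 2 of Theorem 1.1 and (3) give
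$$\log n<4(t+1)\log\Delta_t=O(t^2\log\beta).$$

*Upper bound.* We may assume that $n$, and hence $\beta$, is large. Let $t=\lceil\sqrt{\log n/\log\beta}\rceil$ and $s=\min\{D,t\}$. Use Lemma 2.8 if $D\le t$ and Lemma 3.1 otherwise. Since $D\le\beta$ and $n^{1/t}\le\beta^t$, this gives a certified $(\beta^{s+2},s)$-kernel in at most $s$ rounds.

Linial's algorithm [Lin92] colors graphs of maximum degree $\Delta'$ with $O(\Delta'^2)$ colors in $O(\log^* n)$ rounds. It therefore colors the kernel with at most $\beta^{2s+5}$ colors. Let $t'=6s+15$. As $\beta\ge\log n$, we have $t'=O(\sqrt\beta)$, and so
$$\binom{t'+\beta-s}{t'}\ge\Big(\frac{\beta-s}{t'}\Big)^{t'}\ge\beta^{t'/3}=\beta^{2s+5}.$$
Hence $t'$ further rounds give a certified $(\beta-s)$-ruling set of the kernel. Nodes outside the kernel keep their parents and add $\beta-s$ to their heights. The total runtime is $O(s+\log^* n)$. ∎

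## References

[AGLP89] B. Awerbuch, A. V. Goldberg, M. Luby, S. A. Plotkin. Network decomposition and locality in distributed computation. FOCS 1989.

[BBBO24] A. Balliu, T. Boudier, S. Brandt, D. Olivetti. Tight lower bounds in the Supported LOCAL model. PODC 2024. arXiv:2405.00825.

[BBKO22] A. Balliu, S. Brandt, F. Kuhn, D. Olivetti. Distributed Δ-coloring plays hide-and-seek. STOC 2022. arXiv:2110.00643.

[BBKO23] A. Balliu, S. Brandt, F. Kuhn, D. Olivetti. Distributed maximal matching and maximal independent set on hypergraphs. SODA 2023. arXiv:2211.01945.

[BBO20] A. Balliu, S. Brandt, D. Olivetti. Distributed lower bounds for ruling sets. FOCS 2020. arXiv:2004.08282.

[BEM17] L. Barenboim, M. Elkin, T. Maimon. Deterministic distributed (Δ+o(Δ))-edge-coloring, and vertex-coloring of graphs with bounded diversity. PODC 2017.

[BFH+16] S. Brandt, O. Fischer, J. Hirvonen, et al. A lower bound for the distributed Lovász local lemma. STOC 2016.

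[BKK+23] A. Balliu, J. H. Korhonen, F. Kuhn, et al. Sinkless orientation made simple. SOSA 2023.

[BLMU26] M. Baumecker, R. Latypov, Y. Maus, J. Uitto. Near-optimal distributed 2-ruling sets on graphs with low arboricity. arXiv:2606.11974, 2026.

[Bra19] S. Brandt. An automatic speedup theorem for distributed problems. PODC 2019.

[CKP19] Y.-J. Chang, T. Kopelowitz, S. Pettie. An exponential separation between randomized and deterministic complexity in the LOCAL model. SIAM J. Comput., 2019.

[ER52] P. Erdős, R. Rado. Combinatorial theorems on classifications of subsets of a given set. Proc. London Math. Soc., 1952.

[ES63] P. Erdős, H. Sachs. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg, 1963.

[GG24] M. Ghaffari, C. Grunau. Near-optimal deterministic network decomposition and ruling set, and improved MIS. FOCS 2024. arXiv:2410.19516.

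[KMW18] F. Kuhn, Y. Maus, S. Weidner. Deterministic distributed ruling sets of line graphs. SIROCCO 2018. arXiv:1805.07209.

[Lin92] N. Linial. Locality in distributed graph algorithms. SIAM J. Comput., 1992.

[NS95] M. Naor, L. Stockmeyer. What can be computed locally? SIAM J. Comput., 1995.

[SEW13] J. Schneider, M. Elkin, R. Wattenhofer. Symmetry breaking depending on the chromatic number or the neighborhood growth. Theoret. Comput. Sci., 2013.
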